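# Divisibility of the Measure and the Maximum Principle for Integral Equations with Measure under Mixed Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of a Volterra–Stieltjes equation in Banach spaces with regulated controls, a one-sided mixed restriction and an endpoint equality. If the linearized endpoint map is onto, the multipliers in Dzhgarkava's necessary conditions exist without his invertibility assumption on the jumps. They can also be chosen so that a global maximum condition, against all strictly feasible controls, holds on any prescribed set of points and directions along which the measure is *divisible*. The only possible exceptions are atoms of the multiplier at which the mixed restriction is not regular. The driving measure may be purely atomic. When the equation and the cost are driven by the same monotone vector measure, divisibility is also necessary for this principle to hold in all problems. For a positive scalar measure it is an explicit condition on the sizes of the atoms.

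**Mathematics Subject Classification.** 49K21, 49K27, 49N25.

**Key words and phrases.** Integral equation with measure, regulated functions, mixed restrictions, maximum principle, needle variations, atomic measure.

## § 1. Introduction

Dzhgarkava [1] considered the problem

$$F(x,u)=\int_0^1 d\alpha(t)\,f(x(t),u(t))\to\inf, \tag{1.1}$$

$$x(t)=x^0+r(t)+\int_{t_0}^t d\beta(s)\,g(x(s),u(s)), \tag{1.2}$$

$$h(x(t),u(t))\le 0,\qquad q(x^0,x(0),x(1))=0. \tag{1.3}$$

Here $\alpha,\beta$ are vector functions of bounded variation, and $x,u$ are regulated functions with values in Banach spaces. His main result, [1, Theorem 5.1], has two hypotheses, whose labels we keep:

(b) the operators $\mathrm{id}-(\beta(t+)-\beta(t))\,g_x(x(t+),u(t+))$, $t_0\le t<1$, are invertible;

(c) the derivative of $q$ maps the solutions of the linearized equation onto the whole target space.

It provides multipliers satisfying a conjugate equation, transversality, complementary slackness and stationarity in $u$. It does not assert that a Hamiltonian attains its maximum. Such an assertion cannot hold without a condition on the measure, because (1.2) includes discrete systems. The purpose of this paper is to find that condition.

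For ordinary differential equations, maximum principles with nonregular mixed restrictions are due to Dubovitskii and Milyutin; see the survey [3], and [4], [5] for recent work. The closest results for measures with atoms concern finite-dimensional systems on time scales. Bourdin and Trélat [6] obtain the maximum condition at almost every right-dense point, and a gradient inequality at scattered points. For a purely atomic measure only the gradient inequality remains. A version for convex control sets, under an additional condition on the graininess, is given in [7], [8]. The Weierstrass condition for the basic variational problem on a time scale is treated in [9], and approximate maximum principles for fine discretizations in [10, §6.4]. We know of no earlier condition on the measure that is both necessary and sufficient. As in [1], our optimal controls are regulated, so the theorems for measurable optimal controls are not special cases of ours.

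Section 2 contains the facts on integral equations that we need. Solving the equation from the right endpoint makes (b) unnecessary.

Section 3 introduces divisible sets of one-sided points and directions. Suppose that $\alpha=\beta$ is real and nondecreasing. Let $R(\tau,\varepsilon,a)$ be the mass left in the punctured $\varepsilon$-neighborhood of $\tau=t\pm$ after all atoms larger than $a$ are deleted. Then a set $T$ of one-sided points is divisible exactly when

$$\sup_{a>0}\ \min_{1\le j\le n}\frac{R(\tau_j,\varepsilon,a)}{a}=\infty\quad\text{for all }\tau_1,\dots,\tau_n\in T,\ \varepsilon>0. \tag{1.4}$$

Section 4 proves the main result, Theorem 4.2. Under (c) alone, one multiplier satisfies the conditions of [1] and the maximum condition on a given divisible set. The maximum is taken over the *available* controls, which include all strictly feasible ones. At most countably many points, where the mixed restriction is not regular, may be exceptional. In the scalar case just described, the maximum condition holds there too, with a value of the conjugate function taken inside its jump. Condition (c) can be weakened to finite codimension if the feasible control sets are convex, or if atoms do not accumulate at the points considered.

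Section 5 proves the converse when $\alpha=\beta$ is a monotone vector function in the sense of (5.1). If a set is not divisible, the maximum principle on it fails for some problem with quadratic data that satisfies (b), (c) and has a regular restriction. For instance, among problems with (c) and a regular restriction, the principle always holds at $0+$ for atoms of mass $n^{-2}$ at the points $1/n$. It can fail for masses $2^{-n}$. Two further examples show that the qualifications in Theorem 4.2 are needed.

The proof uses the separation scheme of Dubovitskii and Milyutin [2], packages of needle variations, the iteration of Graves [11] and Brouwer's theorem.

## § 2. Integral Equations on the Split Segment

The data are those of [1, §5]. The spaces $X,X_1,X_2,V,Q,Y,\mathcal K,\mathcal K_1,\mathcal K_2$ are real Banach spaces. Bilinear products $X_1\times X_2\to X$ and $\mathcal K_1\times\mathcal K_2\to\mathcal K$ of norm at most one are given. The spaces $\mathcal K\ne\{0\}$ and $Y$ are ordered by closed pointed convex cones with interior points, and $y\gg0$ means that $y$ is such a point. The sets $\Omega\subset X$ and $U\subset V$ are open and convex. The maps $f,g,h$ from $\Omega\times U$ to $\mathcal K_2,X_2,Y$, and the map $q:\Omega^3\to Q$, are of class $C^1$.

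We write $CN$ for the regulated functions on $[0,1]$ that are left-continuous and continuous at $0$. Trajectories and controls belong to $CN$. Their values and one-sided limits lie in $\Omega$ and $U$, respectively. The functions $\alpha,\beta,r$ have bounded variation and values in $\mathcal K_1,X_1,X$. Moreover $\beta,r\in CN$ and $r(t_0)=0$.

We use the classical split segment

$$\Theta=\{t+:0\le t<1\}\cup\{t-:0<t\le1\},$$

ordered by $t$, with $t-<t+$. It is compact in the order topology. Finite unions of intervals $[a+,b-]$ are called *elementary sets*. They are open and closed, and they form a base. Passing to one-sided limits identifies $CN$ with the continuous functions on $\Theta$. Put

$$I_\varepsilon(t+)=\{t'\pm\in\Theta:t<t'<t+\varepsilon\},\qquad I_\varepsilon(t-)=\{t'\pm\in\Theta:t-\varepsilon<t'<t\},$$

$$P_{t+}=\{\theta\le t+\},\qquad P_{t-}=\{\theta<t-\},\qquad \operatorname{sg}(t\pm)=\pm1.$$

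We abbreviate $\{\theta':\theta'>\theta\}$ to $\{>\theta\}$, and similarly for the other inequalities.

A function $\gamma$ of bounded variation defines a measure by $\gamma([a+,b-])=\gamma(b)-\gamma(a)$. Elementary sets are compact, so this measure is countably additive and extends to the $\sigma$-algebra they generate. The resulting integral is that of [1, §3]. All measures below have bounded variation. The measure $\beta$ has no atoms at $0+$ or at the points $t-$.

Let $M=\mathcal K_1\times X_1$ carry the maximum norm. Let $m=(\alpha,\beta)$, and let $\mu=|m|$ be its variation. We denote by $B(\Theta,X)$ the space of uniform limits of measurable simple functions.

**Lemma 2.1.** *For a finite positive measure $\lambda$ and $\varepsilon>0$, the space $\Theta$ splits into finitely many order intervals, each of which is a point or has $\lambda$-measure at most $\varepsilon$. If $n$ and $\ell$ are measures with values in $X$ and $X^*$, then $\theta\mapsto n\{>\theta\}$ belongs to $B(\Theta,X)$, and*

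$$\int d\ell(\theta)\,n\{>\theta\}=\int \ell\{<\theta\}\,dn(\theta). \tag{2.1}$$

*This function is continuous if $n$ has no atoms at the points $t-$.*

*Proof.* Cover $\Theta$ by finitely many open sets $\{\tau\}\cup I_\delta(\tau)$ with $\lambda(I_\delta(\tau))\le\varepsilon$. Cut $\Theta$ at the ends of all these intervals $\{\tau\}$ and $I_\delta(\tau)$. This gives the required partition $D_1<\dots<D_k$.

Now take $\lambda=|n|+|\ell|$. On $D_i$, the functions $n\{>\theta\}$ and $\ell\{<\theta\}$ are within $\varepsilon$ of $\sum_{j>i}n(D_j)$ and $\sum_{j<i}\ell(D_j)$. Hence they are uniform limits of simple functions, and both sides of (2.1) are within $\varepsilon\lambda(\Theta)$ of $\sum_{i<j}\ell(D_i)n(D_j)$. The last assertion follows from countable additivity. ■

**Lemma 2.2.** *For every $N>0$ there is a simple function $\omega>0$ such that $N\int_{>\theta}\omega\,d\mu\le\omega(\theta)/2$ for all $\theta$.*

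*Proof.* Take the partition for $\lambda=\mu$ and $\varepsilon=1/(4N)$. Put $\omega=(1+4N\mu(\Theta))^{-i}$ on $D_i$. For $\theta\in D_i$, the part of $\{>\theta\}$ inside $D_i$ contributes at most $\omega(\theta)/4$, and so does the remaining part. ■

Thus Volterra operators with $N$-Lipschitz integrand and domain of integration $\{>\theta\}$ are contractions in the norm $\sup|y|/\omega$. In particular, the linear equations below are uniquely solvable in $B(\Theta,X)$, and

$$|y(\theta)|\le\delta+N\int_{>\theta}|y|\,d\mu\ \text{ for all }\theta\quad\Longrightarrow\quad \|y\|_\infty\le C_N\delta. \tag{2.2}$$

The same holds with $\{<\theta\}$ in place of $\{>\theta\}$.

Equation (1.2) is equivalent to $x^0=x(t_0)$ together with

$$x(\theta)=x(1)+r(\theta)-r(1)-\int_{>\theta}d\beta\,g(x,u). \tag{2.3}$$

Let $\theta_1=t_0-$ (or $0+$ if $t_0=0$), $\theta_2=0+$ and $\theta_3=1-$. The endpoint restriction becomes $q[x]:=q(x(\theta_1),x(\theta_2),x(\theta_3))=0$.

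**Lemma 2.3.** *Let $(\hat x,\hat u)$ solve (2.3), and let $U_0\subset U$ be a compact set containing $\hat u(\Theta)$. Suppose that the values of a control $u$ are sufficiently near $U_0$, and that $|\xi|+\|u-\hat u\|_{L^1(\mu)}$ is sufficiently small. Then (2.3) has a continuous solution $x_{\xi,u}$ with terminal value $\hat x(1)+\xi$. Moreover $x_{0,\hat u}=\hat x$ and*

$$\|x_{\xi,u}-x_{\xi',u'}\|_\infty\le \mathrm{const}\,\big(|\xi-\xi'|+\|u-u'\|_{L^1(\mu)}\big).$$

*Proof.* The map $g$ is bounded and Lipschitz on a neighborhood of the compact set $\hat x(\Theta)\times U_0$. By Lemmas 2.1 and 2.2, the right side of (2.3), with $x(1)$ replaced by $\hat x(1)+\xi$, is a $\frac12$-contraction on a small ball about $\hat x$ in $C(\Theta,X)$ with the weighted norm. It moves $\hat x$ by $O(|\xi|+\|u-\hat u\|_{L^1(\mu)})$, so it maps the ball into itself. The estimate follows from (2.2). ■

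## § 3. Divisible Sets

A *direction* is a unit vector $e=(e',e'')\in M$. When $\alpha=\beta$, we write $e$ for $(e,e)$.

**Definition 3.1.** A set $S$ of pairs $(\tau,e)$, where $\tau\in\Theta$ and $e$ is a direction, is *divisible* if there is a constant $C$ with the following property. For every finite list $(\tau_i,e_i)$ of its elements, repetitions allowed, and every $\varepsilon>0$, there are $s>0$ and pairwise disjoint elementary sets $E_i\subset I_\varepsilon(\tau_i)$ with

$$|m(E_i)-se_i|\le\varepsilon s,\qquad \mu(E_i)\le Cs. \tag{3.1}$$

By the *scalar case* we mean that $\alpha=\beta$ is real and nondecreasing and $S=T\times\{1\}$. We then also call $T$ divisible.

Let $d_e$ be the density of the variation $|m-e\mu|$ with respect to $\mu$. Put

$$R(\tau,e,\varepsilon,a)=\mu\{\theta\in I_\varepsilon(\tau): d_e(\theta)\le\varepsilon,\ \mu\{\theta\}\le a\}.$$

In the scalar case $d_1=0$, and this is the quantity in (1.4).

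**Lemma 3.1.** *Suppose that $\sup_{a>0}\min_j R(\tau_j,e_j,\varepsilon,a)/a=\infty$ for every finite subset $\{(\tau_j,e_j)\}$ of $S$ and every $\varepsilon>0$. Then $S$ is divisible. In the scalar case the converse also holds.*

*Proof.* Take a list of $n$ pairs, a number $\varepsilon\in(0,1)$ and an integer $N\ge4/\varepsilon$. Choose $a$ such that $R(\tau_i,e_i,\varepsilon/4,a)\ge n(N+1)a$ for all $i$. By Lemma 2.1, each of the sets defining these values of $R$ splits into finitely many pieces of measure at most $a$. So we can successively choose disjoint subsets $A_i$ of them with $Na\le\mu(A_i)\le(N+1)a$. For $s=Na$,

$$|m(A_i)-se_i|\le\tfrac\varepsilon4\mu(A_i)+a\le\tfrac34\varepsilon s,\qquad \mu(A_i)\le\tfrac54s.$$

Approximate the $A_i$ in measure by disjoint elementary subsets of $I_\varepsilon(\tau_i)$. This gives (3.1) with $C=2$.

For the converse, repeat each $\tau_j$ in the list $N$ times and use the tolerance $\min(\varepsilon,1/2)$. The sets obtained have measures in $[s/2,2s]$. Hence $R(\tau_j,1,\varepsilon,2s)/(2s)\ge N/4$ for all $j$. ■

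In the scalar case, the sets belonging to one point can be interlaced.

**Lemma 3.2.** *In the scalar case, let $T$ be divisible, let $\tau_1,\dots,\tau_n$ be a list in $T$, and let $\varepsilon$ be small. Then (3.1) can be satisfied with $C=2$ and*

$$|\mu(E_i\cap\{>\theta\})-s\,k_{\tau_i}(\theta)|\le\varepsilon s\quad\text{for all }\theta,$$

*where each $k_\tau:\Theta\to[0,1]$ is continuous and equals $\mathbf 1_{P_\tau}$ outside $I_\varepsilon(\tau)$.*

*Proof.* We may assume that the sets $I_\varepsilon(\tau)$ for distinct points of the list are disjoint. Fix an integer $N\ge3/\varepsilon$. Apply Definition 3.1 with sufficiently many repetitions. We obtain $a>0$ and, in each $I_\varepsilon(\tau)$, finitely many disjoint elementary intervals of measure at most $a$ and total measure at least $nN(N+1)a$.

Going from left to right, group these intervals into blocks of measure between $Na$ and $(N+1)a$. Deal the blocks cyclically, for $N$ rounds, to the indices $i$ with $\tau_i=\tau$. Let $E_i$ be the union of the blocks dealt to $i$, and put $s=N^2a$. Let $Nk_\tau(\theta)$ be the number of rounds lying wholly in $\{>\theta\}$. At most one further round meets $\{>\theta\}$, so the error is at most $Na+(N+1)a\le\varepsilon s$. ■

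**Examples.**

1. Call $(\tau,e)$ *fine* if $R(\tau,e,\varepsilon,a)/a\to\infty$ as $a\to0$ for every $\varepsilon$. By Lemma 3.1, the set of all fine pairs is divisible.

   Suppose that $m$ has a Bochner density $e(\cdot)$ with respect to $\mu$, as it does when $\dim M<\infty$. Then $(\tau,e(\tau))$ is fine for almost every $\tau$ with respect to the nonatomic part $\mu_c$ of $\mu$. To see this, let $O$ run over a countable base of the essential range of $e(\cdot)$, and restrict $\mu_c$ to $e^{-1}(O)$. A nonatomic measure on a segment charges both one-sided neighborhoods of almost each point. Hence $\inf_aR(\tau,e(\tau),\varepsilon,a)>0$ for $\mu_c$-almost all $\tau$ and all $\varepsilon$.

2. In the scalar case, let $n_k$ be the number of atoms in $I_\varepsilon(\tau)$ with mass in $(2^{-k-1},2^{-k}]$. The set $\{\tau\}$ is divisible if and only if, for every $\varepsilon$, either $\mu_c(I_\varepsilon(\tau))>0$ or $\sup_k n_k=\infty$. Indeed, without a nonatomic part, $\sup_aR/a$ lies between $\frac12\sup n_k$ and $4\sup n_k$. Thus a sequence of atoms tending to $\tau$ gives divisibility for the masses $n^{-2}$ or $e^{-\sqrt n}$, but not for $2^{-n}$.

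3. For each $k$ take $k$ atoms of mass $2^{-k^2}$. Let those with even $k$ tend to $\tau_1$, and those with odd $k$ to $\tau_2\neq\tau_1$. Each of $\{\tau_1\}$, $\{\tau_2\}$ is divisible, but their union is not. Indeed, for small $\varepsilon$ and $2^{-k^2}\le a<2^{-(k-1)^2}$, one of the two values of $R$ is at most $\sum_{j>k}j2^{-j^2}=O(a)$.

4. Let $\gamma$ consist of atoms of mass $n^{-2}$ at the points $t_n+$, where the $t_n\in(0,1)$ are distinct and equidistributed. The atoms with $N<n\le2N$ give each interval a mass of order $1/N$. So for $\alpha=\beta=\gamma$ all pairs $(\tau,1)$ are fine. For $\alpha=\beta=(t,\gamma(t))$, with values in $\mathbb R^2$, all pairs $(\tau,(1,0))$ and $(\tau,(0,1))$ are fine.

## § 4. The Optimal Problem and the Maximum Condition

Let $(\hat x,\hat u)$ satisfy (1.2), (1.3). We call it *optimal* if no process satisfying these restrictions, with $x$ in a fixed uniform neighborhood of $\hat x$, has $F(x,u)\ll F(\hat x,\hat u)$. Processes optimal in the sense of [1] have this property. A hat on a function denotes its value along $(\hat x,\hat u)$.

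Put $q'[y]=\sum_{k=1}^3D_kq\,y(\theta_k)$. For $(\xi,w)\in Z_0:=X\times C(\Theta,V)$ let $\Lambda_0(\xi,w)=q'[y]$, where

$$y(\theta)=\xi-\int_{>\theta}d\beta\,(\hat g_xy+\hat g_uw).$$

Let $Q_0=\Lambda_0Z_0$. Condition (c) says that $Q_0=Q$.

**Definition 4.1.** Let $\chi\in\mathcal K^*$ and $\psi\in Q^*$, and let $\sigma$ be a $Y^*$-valued measure. The *conjugate function* $p$ is the unique solution of

$$p(\theta)=-\ell\{<\theta\},\qquad d\ell=\chi\,d\alpha\,\hat f_x+p\,d\beta\,\hat g_x+d\sigma\,\hat h_x+\sum_{k=1}^3\psi D_kq\,\delta_{\theta_k}. \tag{4.1}$$

The triple $(\chi,\sigma,\psi)$ is a *multiplier* if it is nonzero and

$$\chi\le0,\qquad\sigma\le0,\qquad\int d\sigma\,\hat h=0,\qquad \ell(\Theta)=0, \tag{4.2}$$

$$\chi\,d\alpha\,\hat f_u+p\,d\beta\,\hat g_u+d\sigma\,\hat h_u=0. \tag{4.3}$$

This is the conclusion of [1, Theorem 5.1] in other notation. Indeed, put $d\varphi=-d\ell+\psi D_1q\,\delta_{\theta_1}$. By (2.1), the terms with $\delta x,\delta x^0,\delta u$ in the inequality [1, (5.9)] cancel, and the remaining terms are nonpositive by (4.2). All conditions of that theorem are deduced from this inequality.

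The one-sided limits of $p$ form the continuous function $\bar p(\tau)=-\ell(P_\tau)$. For $\pi\in X^*$ define the Hamiltonian

$$H(\tau,e,\pi,v)=\chi\big(e'f(\hat x(\tau),v)\big)+\pi\big(e''g(\hat x(\tau),v)\big).$$

**Definition 4.2.** A value $v\in U$ is *available* at $\tau$ if $h(x,u)\le0$ implies $h(x,v)\le0$ for all $(x,u)$ near $(\hat x(\tau),\hat u(\tau))$. The set of available values is denoted by $W(\tau)$. The restriction is *regular* at $\tau$ if $\hat h(\tau)+\hat h_u(\tau)\eta\ll0$ for some $\eta\in V$.

Every $v$ with $h(\hat x(\tau),v)\ll0$ is available. If the restriction consists of $h_1(x)\le0$, $h_2(u)\le0$ and $h_3(x,u)\le0$, it is enough that $h_2(v)\le0$ and $h_3(\hat x(\tau),v)\ll0$.

For the rest of this section, $(\hat x,\hat u)$ is optimal, $S$ is divisible with constant $C$, and one of the following holds:

(N1) $Q_0=Q$.

(N2) $\operatorname{codim}Q_0<\infty$, and all sets $\{u\in U:h(x,u)\le0\}$ are convex.

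(N3) $\operatorname{codim}Q_0<\infty$, and for each $(\tau,e)\in S$ some $I_\varepsilon(\tau)$ contains no atom of $\mu$.

In each case $Q_0$ is closed, being an operator range of finite codimension.

We now define the variations. A *needle* is a triple $i=(\tau_i,e_i,v_i)$ with $(\tau_i,e_i)\in S$ and $v_i\in W(\tau_i)$. Put $\Delta_ig=g(\hat x(\tau_i),v_i)-\hat g(\tau_i)$, and define $\Delta_if$ likewise. Let

$$a_i=e_i'\Delta_if,\qquad b_i=e_i''\Delta_ig,\qquad K_i=C\,|\hat h_x(\tau_i)|\,|\Delta_ig|.$$

In the scalar case we put $K_i=0$ instead.

Let $Z$ be the convex cone of all $z=(\xi,\bar w,\eta,c)$. Here $(\xi,\bar w)\in Z_0$, the function $\eta:\Theta\to V$ has finite support, and $c=(c_i)$ is a nonnegative function of finite support on the set of needles. Put $w=\bar w+\eta$, and let $y$ solve

$$y(\theta)=\xi-\int_{>\theta}d\beta\,(\hat g_xy+\hat g_uw)-\sum_ic_ib_i\mathbf 1_{P_{\tau_i}}(\theta). \tag{4.4}$$

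The function $\bar y=y+\sum_i\operatorname{sg}(\tau_i)c_ib_i\mathbf 1_{\{\tau_i\}}$ is continuous. Fix $y_*\in Y$ that majorizes the unit ball of $Y$, and put

$$A(z)=\int d\alpha\,(\hat f_xy+\hat f_uw)+\sum_ic_ia_i,\qquad \Lambda(z)=q'[y],$$

$$G^0(z)=\hat h+\hat h_x\bar y+\hat h_u\bar w+\sum_ic_iK_i\mathbf 1_{\{\tau_i\}}y_*,\qquad G^1(z)=\hat h+\hat h_xy+\hat h_uw.$$

The maps $A,\Lambda$ are linear, and $G^0,G^1$ are affine with values in $\ell^\infty(\Theta,Y)$. In that space $G\ll0$ means $G\le-\delta y_*$ for some $\delta>0$.

**Lemma 4.1.** *If $\Lambda(Z)=Q$, then no $z\in Z$ satisfies*

$$\Lambda(z)=0,\qquad A(z)\ll0,\qquad G^0(z)\ll0,\qquad G^1(z)\ll0.$$

*Proof.* Suppose that such a $z$ exists.

*Step 1. A family of variations.* Write $Q=Q_0\oplus Q_1$, and let $\Pi$ be the projection onto $Q_0$. For a basis $(q_k)$ of $Q_1$, choose $z_k^\pm\in Z$ with $\Lambda z_k^\pm=\pm q_k$. Add small nonnegative combinations of the $z_k^\pm$ to $z$. Then multiply by a small positive number, which preserves the strict inequalities because $\hat h\le0$.

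We obtain a continuous family $z(\gamma)$ in a finite-dimensional subcone of $Z$. It is indexed by a compact convex neighborhood $\Gamma$ of $0$ in $Q_1$, with $\Gamma=\{0\}$ under (N1). It satisfies $\Lambda z(\gamma)=\gamma$ and $c_i(\gamma)\le1$, and the three strict inequalities hold uniformly in $\gamma$.

Only finitely many needles occur. Let $\mathcal T$ be a finite set containing their points, the supports of the functions $\eta(\gamma)$, and $\theta_1,\theta_2,\theta_3$. Below, $\nu\to\infty$ is an integer, and all estimates are uniform in $\gamma$ and $\theta$. Write $I(\tau)=I_{1/\nu}(\tau)$. For large $\nu$ the sets $\{\tau\}\cup I(\tau)$, $\tau\in\mathcal T$, are disjoint. Also $\mu(I(\tau))\to0$.

*Step 2. The controls.* Apply Definition 3.1 with tolerance $1/\nu$, repeating the pair of each needle $\nu$ times. In the scalar case use Lemma 3.2. Denote the resulting scale by $s/\nu$ and the sets by $E_{i1},\dots,E_{i\nu}$; we call them cells. Since $s(1-1/\nu)\le\mu(I(\tau_i))$, we have $s\to0$. If there are no needles, put $s=1/\nu$.

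For a cell $E$ and $\lambda\in[0,1]$ define $\vartheta(E,\lambda)\in C(\Theta,[0,1])$ as follows:

- under (N1), it is $\mathbf 1_E$ for $\lambda=1$ and zero otherwise;
- under (N2), it is $\lambda\mathbf 1_E$;
- under (N3), it is the indicator of $E\cap[0+,\lambda-]$, and zero for $\lambda=0$.

In the last two cases it depends continuously on $\lambda$ in $L^1(\mu)$ when $\nu$ is large. Put

$$\vartheta_i=\sum_{l=1}^\nu\vartheta\big(E_{il},\min\{1,(\nu c_i-l+1)^+\}\big),\qquad E_i=\bigcup_{l\le\nu c_i}E_{il}.$$

Then $\vartheta_i=\mathbf 1_{E_i}$ outside one cell, whose measure is $o(s)$. Moreover

$$m(E_i)=sc_ie_i+o(s),\qquad\mu(E_i)\le Cc_is, \tag{4.5}$$

with $C=2$ in the scalar case. For $\zeta=(\zeta_x,\zeta_u)\in Z_0$ of norm $O(s)$ put

$$u^0=\hat u+\zeta_u,\qquad u=\Big(1-\sum_i\vartheta_i\Big)u^0+\sum_i\vartheta_iv_i.$$

Apply Lemma 2.3, taking for $U_0$ the union of $\hat u(\Theta)$ and the segments $[\hat u(\theta),v_i]$. It gives a trajectory $x$ for $u$ with $x(1)=\hat x(1)+\zeta_x$ and $x-\hat x=O(s)$. The map $\Phi(\gamma,\zeta)=q[x]$ is continuous.

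For $\zeta,\zeta'$ of norm $O(s)$ we have

$$|\Phi(\gamma,\zeta)-\Phi(\gamma,\zeta')-\Lambda_0(\zeta-\zeta')|\le o(1)\,|\zeta-\zeta'|. \tag{4.6}$$

Indeed, $x-x'=O(|\zeta-\zeta'|)$ by Lemma 2.3. The expression

$$g(x,u)-g(x',u')-\hat g_x(x-x')-\hat g_u(\zeta_u-\zeta_u')$$

is $o(1)|\zeta-\zeta'|$ outside the cells. On the cells, whose total measure is $O(s)$, it is $O(|\zeta-\zeta'|)$. Now (4.6) follows from (2.2) and the smoothness of $q$.

*Step 3. Expansion.* For $\tau\in\mathcal T$, let $\kappa_\tau$ be the indicator of an elementary interval that contains $\tau$, lies in $\{\tau\}\cup I(\tau)$ and meets no cell. In the scalar case, at the points of needles, take instead

$$\kappa_\tau=\mathbf 1_{\{\tau\}}+\operatorname{sg}(\tau)(k_\tau-\mathbf 1_{P_\tau}).$$

In both cases $\kappa_\tau\in C(\Theta,[0,1])$ equals $1$ at $\tau$ and vanishes outside $\{\tau\}\cup I(\tau)$. For the components of $z(\gamma)$ put

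$$w^\nu=\bar w+\sum_\tau\kappa_\tau\eta(\tau),$$

$$y^\nu(\theta)=\xi-\int_{>\theta}d\beta\,(\hat g_xy+\hat g_uw)-\frac1s\sum_i\beta(E_i\cap\{>\theta\})\Delta_ig. \tag{4.7}$$

These functions are uniformly bounded. Outside $\bigcup I(\tau)$ we have $w^\nu=w$ and, by (4.5), $y^\nu=y+o(1)$. Hence $w^\nu\to w$ and $y^\nu\to y$ in $L^1(\mu)$.

Let $\zeta=s(\xi,w^\nu)+o(s)$. Where all $\vartheta_i$ vanish,

$$g(x,u)-\hat g=\hat g_x(x-\hat x)+s\hat g_uw^\nu+o(s).$$

On $E_i$ the left side is $\Delta_ig+o(1)$. On the remaining set, of measure $o(s)$, it is bounded. Therefore $D=(x-\hat x)/s-y^\nu$ satisfies $D(\theta)=-\int_{>\theta}d\beta\,\hat g_xD+o(1)$. By (2.2), and by the same expansion of $f$,

$$x=\hat x+sy^\nu+o(s),\quad F(x,u)=F(\hat x,\hat u)+sA(z(\gamma))+o(s),\quad \Phi(\gamma,\zeta)=s\gamma+o(s). \tag{4.8}$$

*Step 4. The mixed restriction.* Put $G^\nu=\hat h+\hat h_xy^\nu+\hat h_uw^\nu$. Outside $\bigcup I(\tau)$ we have $G^\nu=G^1+o(1)$. Let $\theta\in I(\tau)$. The first two terms of (4.7) are continuous in $\theta$ and do not depend on $\nu$.

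In the general case there are two possibilities. If $\kappa_\tau(\theta)=1$, no cell lies between $\tau$ and $\theta$, and so $G^\nu(\theta)=G^1(\tau)+o(1)$. If $\kappa_\tau(\theta)=0$, then $w^\nu(\theta)=\bar w(\tau)+o(1)$. Up to $o(1)$, the difference $y^\nu(\theta)-\bar y(\tau)$ equals

$$-\frac1s\sum_{\tau_i=\tau}\beta(E_i\cap\{>\theta\})\Delta_ig\quad\text{or}\quad\frac1s\sum_{\tau_i=\tau}\beta(E_i\cap\{\le\theta\})\Delta_ig,$$

according as $\tau=t+$ or $\tau=t-$. By (4.5) and the choice of $K_i$, this gives $G^\nu(\theta)\le G^0(\tau)+o(1)$.

In the scalar case, Lemma 3.2 gives

$$y^\nu(\theta)=\kappa_\tau(\theta)y(\tau)+(1-\kappa_\tau(\theta))\bar y(\tau)+o(1).$$

The same relation connects $w^\nu$, $w$ and $\bar w$. So $G^\nu(\theta)$ is, up to $o(1)$, a convex combination of $G^1(\tau)$ and $G^0(\tau)$.

In all cases $G^\nu\le-\delta y_*$ for a fixed $\delta>0$ and all large $\nu$. Thus

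$$h(x,u^0)=(1-s)\hat h+sG^\nu+o(s)\le0.$$

On the cells of the needle $i$, the pair $(x,u^0)$ is near $(\hat x(\tau_i),\hat u(\tau_i))$. Since $v_i$ is available, $h(x,v_i)\le0$ there. Hence $h(x,u)\le0$ everywhere. Under (N2) this last step uses convexity.

*Step 5. The endpoint restriction.* By the Bartle–Graves theorem [12], the surjection $\Lambda_0:Z_0\to Q_0$ has a continuous right inverse $\mathcal R$ with $|\mathcal R(b)|\le\mathrm{const}\,|b|$. Define

$$\zeta_0=s(\xi,w^\nu),\qquad \zeta_{k+1}=\zeta_k-\mathcal R\big(\Pi\Phi(\gamma,\zeta_k)\big).$$

By (4.8), $\Pi\Phi(\gamma,\zeta_0)=o(s)$. By (4.6), each step at least halves $|\Pi\Phi|$ when $\nu$ is large. So the iterates converge, uniformly in $\gamma$, to a continuous function $\zeta(\gamma)=\zeta_0+o(s)$ with $\Phi(\gamma,\zeta(\gamma))\in Q_1$.

By (4.8), the continuous map $\gamma\mapsto\gamma-s^{-1}\Phi(\gamma,\zeta(\gamma))$ sends $\Gamma$ into itself for large $\nu$. At a fixed point, which exists by Brouwer's theorem, $\Phi=0$. The corresponding process satisfies all restrictions, and $x-\hat x=O(s)$. By (4.8) it has $F(x,u)\ll F(\hat x,\hat u)$. This contradicts optimality. ■

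We now pass to the multipliers. There are continuous linear functionals $\chi\le0$, $\sigma^0\le0$, $\sigma^1\le0$ and $\psi$, not all zero, such that

$$\chi A(z)+\sigma^0G^0(z)+\sigma^1G^1(z)+\psi\Lambda(z)\le0\quad\text{for all }z\in Z. \tag{4.9}$$

To see this, suppose first that $\Lambda(Z)\ne Q$. This convex cone is invariant under $Q_0$, so its image in the finite-dimensional space $Q/Q_0$ lies in a half-space. That gives $\psi\ne0$, and we take the other functionals to be zero.

Suppose next that $\Lambda(Z)=Q$. Consider the convex set of all $(k,y^0,y^1,\Lambda z)$ with $z\in Z$, $k\gg A(z)$ and $y^j\gg G^j(z)$. By Lemma 4.1 it does not contain zero. The unit ball of $Q$ is covered by $\Lambda$ using a bounded part of $Z_0$ and bounded nonnegative combinations of the $z_k^\pm$. The maps $A,G^0,G^1$ are bounded on these variations, so our set has interior points. Separating it from zero gives (4.9).

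The restriction of $\sigma^0+\sigma^1$ to $C(\Theta,Y)$ is integration against a $Y^*$-valued measure $\sigma\le0$ of bounded variation [1, Theorem 3.10]. If $\sigma=0$, then both $\sigma^j$ vanish at the constant $y_*$, and hence vanish identically. So $(\chi,\sigma,\psi)\ne0$. Taking $z=0$ in (4.9) and using $\hat h\le0$, we get $\int d\sigma\,\hat h=0$.

Define $\sigma^j_\tau\in Y^*$ by $\sigma^j_\tau b=\sigma^j(\mathbf 1_{\{\tau\}}b)$. For every elementary set $E\ni\tau$ we have $\sigma(E)\le\sigma_\tau^0+\sigma_\tau^1$. Shrinking $E$ to $\tau$, we find that $\rho_\tau:=\sigma\{\tau\}-\sigma^1_\tau$ satisfies

$$\sigma\{\tau\}\le\rho_\tau\le\sigma_\tau^0\le0. \tag{4.10}$$

Both $G^0$ and $G^1$ differ from the continuous function $\hat h+\hat h_x\bar y+\hat h_u\bar w$ at finitely many points only. Therefore

$$\sigma^0G^0+\sigma^1G^1=\int d\sigma\,G^1+\sum_\tau\rho_\tau\big(\hat h_x(\bar y-y)-\hat h_u\eta\big)(\tau)+\sum_ic_iK_i\sigma^0_{\tau_i}y_*.$$

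Define $p$ and $\ell$ by (4.1). From (4.4) and (2.1),

$$\int d\ell\,y=\ell(\Theta)\xi+\int p\,d\beta\,(\hat g_xy+\hat g_uw)+\sum_ic_i\bar p(\tau_i)b_i.$$

Put $p_\tau=\bar p(\tau)+\operatorname{sg}(\tau)\rho_\tau\hat h_x(\tau)$. The last two identities turn (4.9) into

$$\ell(\Theta)\xi+\int\big(\chi\,d\alpha\,\hat f_u+p\,d\beta\,\hat g_u+d\sigma\,\hat h_u\big)w-\sum_\tau\rho_\tau\hat h_u(\tau)\eta(\tau)+\sum_ic_i\big(\chi a_i+p_{\tau_i}b_i+K_i\sigma^0_{\tau_i}y_*\big)\le0.$$

Varying $\xi$ and $\bar w$ gives $\ell(\Theta)=0$ and (4.3). Varying $\eta$ then gives $\rho_\tau\hat h_u(\tau)=0$. Varying $c$ gives, for every needle,

$$\chi a_i+p_{\tau_i}b_i+K_i\sigma^0_{\tau_i}y_*\le0.$$

The last term vanishes in the scalar case. By (4.10) it also vanishes when $\rho_{\tau_i}=0$.

Finally, (4.2) and (4.10) give $\rho_\tau\hat h(\tau)=0$. If the restriction is regular at $\tau$, the nonpositive functional $\rho_\tau$ therefore vanishes at an interior point of the cone, and so $\rho_\tau=0$. We have proved the following theorem.

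**Theorem 4.2.** *Let $(\hat x,\hat u)$ be optimal for (1.1)–(1.3), let $S$ be divisible, and let one of (N1)–(N3) hold. Then there are a multiplier $(\chi,\sigma,\psi)$ and functionals $\rho_\tau\in Y^*$, $\tau\in\Theta$, with the following properties.*

*(i) $\sigma\{\tau\}\le\rho_\tau\le0$ and $\rho_\tau\hat h_u(\tau)=0$. Moreover $\rho_\tau=0$, unless $\tau$ is an atom of $\sigma$ at which the restriction is not regular.*

*(ii) For every $(\tau,e)\in S$ with $\rho_\tau=0$,*

$$H(\tau,e,\bar p(\tau),v)\le H(\tau,e,\bar p(\tau),\hat u(\tau))\quad\text{for all }v\in W(\tau). \tag{4.11}$$

*(iii) In the scalar case, (4.11) holds at every $\tau\in T$ if $\bar p(\tau)$ is replaced by $\bar p(\tau)+\operatorname{sg}(\tau)\rho_\tau\hat h_x(\tau)$.*

For $S=\varnothing$ this gives the conclusion of [1, Theorem 5.1] without (b), and with (c) weakened to $\operatorname{codim}Q_0<\infty$.

Inequality (4.11) extends by continuity to the closure of $W(\tau)$ in $U$. It also passes to limits of pairs $(\tau,e)$, because $\bar p$ is continuous and a value available at $\tau$ is available near $\tau$. Since $\sigma$ has only countably many atoms, there are no exceptional points when $S=\Theta\times\{e\}$. For $\alpha(t)=\beta(t)=t$ we recover Pontryagin's maximum condition. For the purely atomic measure of Example 4, under (N1) or (N2), we obtain it at every point of $\Theta$, with no convexity assumption on $f$ or $g$. For the two-component measure of that example, the optimal control maximizes the drift Hamiltonian and the impulse Hamiltonian separately.

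## § 5. Necessity of Divisibility

Let $\mathcal B$ be a Banach space. We call $\beta\in CN([0,1],\mathcal B)$ *monotone* if there is $l\in\mathcal B^*$ with

$$|\beta(b)-\beta(a)|\le l(\beta(b)-\beta(a))\quad\text{for all }a<b. \tag{5.1}$$

This holds, for example, when $\mathcal B=\mathbb R^d$ and all components of $\beta$ are nondecreasing.

**Theorem 5.1.** *Let $\alpha=\beta$ be monotone and nonconstant, and let $S\subset\Theta\times\{e\in\mathcal B:|e|=1\}$. The following are equivalent.*

*(i) $S$ is divisible.*

*(ii) In every problem (1.1)–(1.3) with these $\alpha,\beta$, every optimal process that satisfies (c), and along which the restriction is everywhere regular, has a multiplier satisfying (4.11) on all of $S$.*

*If (i) fails, then (ii) fails for a problem with scalar cost, polynomial $f,g$ of degree at most two, affine $q$, and affine $h$ independent of $x$. This problem also satisfies (b), and it is finite-dimensional if $\mathcal B$ is.*

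*Proof.* Theorem 4.2 shows that (i) implies (ii).

Suppose that $S$ is not divisible, and put $\lambda=l\circ\beta\ge\mu$. For $\varepsilon\le1$, the first inequality in (3.1) implies the second with $C=2|l|$. So there are a list and an $\varepsilon\in(0,1]$ for which the first inequality cannot be satisfied. Write this list twice, obtaining $(\tau_i,e_i)$, $1\le i\le n$. Choose elementary sets $N_i$ with $\tau_i\in N_i\subset\{\tau_i\}\cup I_\varepsilon(\tau_i)$. Then there are no $s>0$ and disjoint elementary sets $E_i\subset N_i$ with

$$|\beta(E_i)-se_i|\le\varepsilon s,\qquad 1\le i\le n. \tag{5.2}$$

Indeed, of the two sets belonging to one entry of the original list, at least one would omit $\tau_i$.

Take the states $x_i\in\mathbb R$, $y_i\in\mathcal B$ and the controls $u_i,\omega,w_0\in\mathbb R$, $w_i\in\mathcal B$, where $1\le i\le n$. Consider the problem

$$\int\Big(w_0-\varepsilon\omega+3\sum_iu_i(1-u_i)\Big)d\lambda\to\inf,$$

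$$x_i=\mathbf 1_{N_i},\qquad dy_i=x_iu_i\,d\beta-(\omega e_i+w_i)\,d\lambda,\qquad y_i(0)=y_i(1)=0,$$

$$u_i\ge0,\qquad\sum_iu_i\le1,\qquad\max_{1\le i\le n}|w_i|\le w_0.$$

It has the form (1.1)–(1.3) with $t_0=0$. The states $x_i$ are produced by the term $r$ and an initial condition. We take $\mathcal K_2=\mathcal B^*$ and $X_2=\mathcal L(\mathcal B,X)$, with evaluation as the product. The last restriction says that $(w_0,\dots,w_n)$ lies in a closed pointed convex cone with interior points, so $h$ is affine.

Along the zero control $\hat g_x=0$, so (b) holds. Variations of the initial values and constant variations of the $w_i$ give (c). The variation $\eta$ with $u_i=1/(2n)$, $w_0=1$ and all other components zero shows that the restriction is everywhere regular.

The zero control is optimal. Suppose that a feasible process has cost $F<0$, and put $s=\int\omega\,d\lambda$. By compactness there are elementary sets $D_i$ with $\{u_i\ge2/3\}\subset D_i\subset\{u_i>1/2\}$. They are disjoint, and $|u_i-\mathbf 1_{D_i}|\le3u_i(1-u_i)$. The condition $y_i(1)=0$ gives

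$$|\beta(D_i\cap N_i)-se_i|\le\int\big(w_0+3u_i(1-u_i)\big)d\lambda\le F+\varepsilon s<\varepsilon s.$$

Thus $s>0$, and the sets $D_i\cap N_i$ satisfy (5.2), which is impossible.

Suppose now that a multiplier of the zero process satisfies (4.11) on $S$. Let $\psi_i\in\mathcal B^*$ be the component of $\psi$ belonging to $y_i(1)=0$. Since $\hat f_x,\hat g_x,\hat h_x$ vanish, $p$ is constant on $\{>0+\}$, and its $y_i$-component is $\psi_i$. By $\ell(\Theta)=0$, the functional $\psi$ vanishes if all $\psi_i$ do.

Apply (4.11) at $(\tau_i,e_i)$ to the available value with $u_i=1$ and all other components zero. This gives $\psi_ie_i\le0$. Equation (4.3) in the variable $\omega$ gives $\sum_i\psi_ie_i=-\varepsilon\chi\ge0$. Hence $\chi=0$.

Next apply (4.3) to a constant variation with $w_0\ge\max|w_i|$. Since $\sigma\le0$, we get $\sum_i\psi_iw_i\ge0$ for all $w_1,\dots,w_n$. Hence $\psi=0$ and $p=0$. Now (4.2) and (4.3) give $\sigma(\Theta)(\hat h+\hat h_u\eta)=0$, where $\hat h+\hat h_u\eta\ll0$ is constant. So $\sigma=0$, and the multiplier is zero, a contradiction. ■

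Together with Lemma 3.1 this gives the explicit criterion.

**Corollary 5.2.** *Let $\alpha=\beta$ be real, nondecreasing and nonconstant, and let $T\subset\Theta$. Statement (ii) of Theorem 5.1 holds for $T\times\{1\}$ if and only if (1.4) holds.*

In Example 3 of § 3, for instance, the problems covered by this corollary have a maximum principle at each of the two points separately. Some of them have no multiplier that serves both points.

We close with two examples concerning the qualifications in Theorem 4.2. In both, $\alpha=\beta$ consists of atoms of mass $1/(n(n-1))$ at the points $(1/n)+$, $n\ge2$. The total mass is one, and $\{0+\}$ is divisible.

**Example 5.** *Finite codimension of $Q_0$ alone is not enough.* Let $U=(-3/2,3/2)$, $h=-\cos2\pi u$ and $x(0)=x(1)=0$. The feasible values form three intervals, about $0$, $1$ and $-1$. Let $(f,g)$ be a smooth function of $u$ equal to $(0,0)$, $(-1,1)$ and $(-1,-\sqrt2)$ on them, respectively.

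A feasible control takes values in the last two intervals on elementary sets $E_+$ and $E_-$ with $\mu(E_+)=\sqrt2\,\mu(E_-)$. Elementary sets have rational measure, so both measures vanish. Hence $\hat u=0$ is optimal.

For any multiplier $\sigma=0$, and $\bar p$ is a constant that determines $\psi$. Condition (4.11) at $0+$ gives $\bar p\le\chi$ and $-\sqrt2\,\bar p\le\chi$. Since $\chi\le0$, this forces $\chi=\bar p=0$, which is impossible.

**Example 6.** *The exceptional points do occur.* Let $\phi_1,\phi_2:\mathbb R\to[0,1]$ be smooth and vanish near $0$, with $\phi_2\not\equiv0$ and $\phi_1=1$ on the support of $\phi_2$. With $x_1(0)$ free, consider

$$-\int\big(x_2+\tfrac12\phi_2(u)\big)d\beta\to\inf,\qquad dx_1=\phi_1(u)\,d\beta,\quad x_2\equiv x_1(0),\quad x_3(t)=t,\quad x_1\le\tfrac12x_3^2.$$

Condition (c) holds, and all control values are available. For a feasible process, let $E$ be the set of atoms at which $\phi_2(u)>0$. The cost is at least $-x_1(0)-\mu(E)/2$. If $E$ is empty, this is nonnegative. Otherwise let $t+$ be the last point of $E$. Then

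$$x_1(0)+\mu(E)\le x_1(t+)\le t^2/2\le\mu(E)/2,$$

and the cost is again nonnegative. So $\hat u=0$, $\hat x_1=\hat x_2=0$ is optimal.

By (4.2), $\sigma$ is concentrated at $0+$. The equality $\ell(\Theta)=0$ then determines $\sigma$ and $\psi$ linearly from $\chi$, so $\chi<0$. It also shows that the first component of $\bar p$ is zero. Hence $H(0+,1,\bar p(0+),v)=|\chi|\phi_2(v)/2$, and (4.11) fails at $0+$ for every multiplier. Thus the correction in Theorem 4.2(iii) cannot be omitted.

## References

1. D. Dzhgarkava, Problem of optimal control with one-sided mixed restrictions for controlled objects described by integral equations with measure. *Mem. Differential Equations Math. Phys.* **11**(1997), 9–46.

2. A. Ya. Dubovitskii and A. A. Milyutin, Extremum problems in the presence of restrictions. (Russian) *Zh. Vychisl. Mat. i Mat. Fiz.* **5**(1965), No. 3, 395–453.

3. A. V. Dmitruk, On the development of Pontryagin's maximum principle in the works of A. Ya. Dubovitskii and A. A. Milyutin. *Control Cybernet.* **38**(2009), 923–957.

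4. A. V. Dmitruk and N. P. Osmolovskii, Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707, 2022.

5. J. A. Becerril and K. L. Cortez, Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834, 2026.

6. L. Bourdin and E. Trélat, Pontryagin maximum principle for finite dimensional nonlinear optimal control problems on time scales. *SIAM J. Control Optim.* **51**(2013), No. 5, 3781–3813.

7. M. Bohner, K. Kenzhebaev, O. Lavrova, and O. Stanzhytskyi, Pontryagin's maximum principle for dynamic systems on time scales. *J. Difference Equ. Appl.* **23**(2017), No. 7, 1161–1189.

8. L. Bourdin, O. Stanzhytskyi, and E. Trélat, Addendum to Pontryagin's maximum principle for dynamic systems on time scales. arXiv:1803.02814, 2018.

9. A. B. Malinowska and D. F. M. Torres, Strong minimizers of the calculus of variations on time scales and the Weierstrass condition. arXiv:0905.1870, 2009.

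10. B. S. Mordukhovich, Variational analysis and generalized differentiation II: Applications. *Springer, Berlin,* 2006.

11. L. M. Graves, Some mapping theorems. *Duke Math. J.* **17**(1950), 111–114.

12. R. G. Bartle and L. M. Graves, Mappings between function spaces. *Trans. Amer. Math. Soc.* **72**(1952), 400–413.
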